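\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cyc}{cyc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Rare outliers and the range of useful cooperation\\ in relative localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In relative localization, the agents of a network estimate independent scalar positions from noisy differences. For Gaussian data and bounded degrees, a number of communication rounds that does not depend on the network is known to be nearly as good as centralized estimation. We determine the bounded-degree networks on which this fact survives a change of the noise law.

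Let $R_\eps$ be the least radius of the pieces into which a network of $N$ agents can be cut by removing $\eps N$ links. If each measurement carries at most $\kappa$ nats, then after $2R_\eps$ rounds the excess mean square error, integrated over the precision of additional Gaussian absolute measurements, is at most $2\kappa\eps$. Our main result is a converse. Fix a degree bound, $\eps$, and any sufficiently small probability of outliers. There are a mixture of two Gaussian laws and a constant $c>0$ such that, on every network with large $R_\eps$, if the positions are Gaussian and a suitable subset of the links is measured with this noise, then every algorithm running for $R_\eps/3$ rounds has excess error at least $c$. Hence the integrated benefit of cooperation is limited on a bounded-degree family, for all such noise laws and all sets of measured links, if and only if the family is hyperfinite.
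\end{abstract}

\section{Introduction}
Consider a network of agents, each of which wants to know its own position on a line. Neighboring agents can measure the difference of their positions, with noise, and can exchange messages. A measurement taken far away may say something about a given agent, but many rounds of communication are needed to deliver it. The subject of this paper is the distance beyond which such measurements stop being useful.

\subsection*{Contribution}
Rossi, Frasca and Fagnani~\cite{RFF13} proved that a gradient algorithm approaches the best linear estimate in a time that depends only on the accuracy, the signal-to-noise ratio and the maximum degree. They read this as an intrinsic limit on the benefit of cooperation, and asked how the benefit depends on the communication and measurement models.

We answer this question for networks of bounded degree and arbitrary estimators. When the noise is not Gaussian, the topology matters, and it does so through one quantity: the \emph{fragmentation radius} $R_\eps$ of the network. On the one hand, $2R_\eps$ rounds suffice whenever each measurement carries a bounded amount of information, if the excess error is integrated over the precision of the agents' own absolute data (Proposition~\ref{prop:upper}). On the other hand, every network with large $R_\eps$ has a set of links whose measurement makes $R_\eps/3$ rounds insufficient (Theorem~\ref{thm:main}). This converse is our main result. It uses i.i.d.\ Gaussian positions and i.i.d.\ Gaussian noise with arbitrarily rare Gaussian outliers. The noise law depends only on the degree bound, on $\eps$ and on the outlier probability.

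Together, the two bounds show that the families of networks on which the benefit is limited regardless of the measurement model are exactly the hyperfinite ones (Theorem~\ref{thm:char}). In the worst case, the number of rounds needed is of order $\log N$ (Corollary~\ref{cor:log}).

\subsection*{Related Literature}
Linear estimation from relative measurements is surveyed in~\cite{BH07}, and the result of~\cite{RFF13} is extended to weighted networks in~\cite{RFF17}. Noise given by a mixture of two Gaussian laws is studied from an algorithmic viewpoint in~\cite{RCF19}.

The closest work is by El Alaoui and Montanari~\cite{EM19}. For finite alphabets and almost every density of revealed labels, they prove that local estimators are asymptotically optimal on graph sequences with an amenable, tame limit. Our Proposition~\ref{prop:upper} is a finite version of their argument with Gaussian side information. They also exhibit a gap between local and global estimation on random regular graphs; see~\cite{KMS16} for block models. These gaps concern particular random graphs. To our knowledge, a gap on \emph{every} non-hyperfinite family was not known.

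Our proof finds a subgraph with many cycles, all of them long, inside any graph that is hard to fragment. This is in the spirit of the Gaboriau--Lyons theorem~\cite{GL09}. The finite versions that we know either allow new edges between nodes at bounded distance~\cite{Kun13} or require strong expansion~\cite{BFK22}. Neither is available here, so we route disjoint paths along random walks, a technique used in~\cite{BFU94}. We also borrow the idea of a $\chi^2$ recursion from robust reconstruction on trees~\cite{JM04}, and that of detecting outliers through cycle sums from robust synchronization~\cite{LS22}.

\subsection*{Paper organization}
Section~\ref{sect:problem} states the problem, and Section~\ref{sect:def} defines the benefit of cooperation and the fragmentation radius. Section~\ref{sect:analysis} proves the two bounds and the characterization. Section~\ref{sect:comparison} compares them with the linear theory, and Section~\ref{sect:conclusion} lists what remains open.

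\subsection*{Notation}
Boldface letters are vectors, and logarithms are natural. We write $\E[X;\mathcal E]$ for the expectation of $X$ times the indicator of $\mathcal E$, and $I(\cdot\,;\cdot)$ for mutual information. The ball of radius $t$ around node $i$ is $\ball(i,t)$. For a set of edges $A$, the dimension of its cycle space is $\cyc(A)$. This is also the least number of edges whose removal from $A$ leaves a forest.

For densities $P$ and $Q$, let $\chi^2(P\|Q)=\int P^2/Q-1$. This divergence is jointly convex and obeys the data processing inequality, and $1+\chi^2$ is multiplicative over products. If $P$ and $Q$ are Gaussian with the same variance $v$ and with means differing by $u$, then $1+\chi^2=e^{u^2/v}$.

\section{The relative localization problem}\label{sect:problem}
The agents are the $N$ nodes of a simple undirected graph $\G=(V,E)$, along whose edges they communicate. Their positions $x_i$ are independent real random variables of finite variance. A set $F\subseteq E$ of edges is measured. Each $e=(i,j)\in F$ is given an arbitrary orientation, and both of its ends observe
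$$b_e=x_i-x_j+n_e .$$
As in~\cite{RFF17}, each agent may also have an absolute measurement
$$a_i=\sqrt{s}\,x_i+w_i ,$$
where $w_i$ is standard Gaussian and $s\ge0$ is the precision. The value $s=0$ means that there are no absolute measurements. All noise variables are independent of each other and of $\xx$.

The lower bound uses the \emph{contaminated Gaussian noise}
\begin{equation}\label{eq:noise}
n_e=\sigma w_e+\tau\,o_e\,w'_e ,
\end{equation}
where $\sigma,\tau>0$, the variables $w_e,w_e'$ are standard Gaussian, and $o_e$ is Bernoulli with parameter $p$, all independent. The edge $e$ is an \emph{outlier} if $o_e=1$ and is \emph{clean} otherwise. We denote by $J\subseteq F$ the set of clean edges, which the agents do not observe.

\begin{remark}[Gaussian positions]\label{rem:gauss}
Let the $x_i$ be standard Gaussian. Then $\xx-\E[\xx\mid\av]$ is independent of $\av$ and has i.i.d.\ centered Gaussian entries of variance $\nu^2=1/(1+s)$. An estimator that knows $\av$ can subtract $\E[\xx\mid\av]$ from the positions and correct $\bb$ accordingly. Varying $s$ therefore amounts to varying the prior variance $\nu^2$ of~\cite{RFF13}.
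\end{remark}

\section{Definition of the benefit of cooperation}\label{sect:def}
We let the agents know $\G$, $F$ and all probability laws, and we put no restriction on computation or message size. After $t$ rounds, agent $i$ knows at most the data $\mathcal D_{i,t}$, consisting of the $a_j$ with $j\in\ball(i,t)$ and the $b_e$ with an end in $\ball(i,t)$. The least mean square errors of a $t$-round algorithm and of a centralized estimator are, respectively,
$$H_t(s)=\frac1N\sum_{i\in V}\E\big(x_i-\E[x_i\mid\mathcal D_{i,t}]\big)^2,\qquad
H_\infty(s)=\frac1N\,\E\big\|\xx-\E[\xx\mid\av,\bb]\big\|^2 .$$
The \emph{benefit of cooperation beyond distance $t$} is
$$B_t(s)=H_t(s)-H_\infty(s)\ge0 .$$
Fix a common law for the positions and one for the noise. We say that the benefit is \emph{limited} on a family $\mathcal F$ of graphs if
\begin{equation}\label{eq:limited}
\lim_{t\to\infty}\ \sup_{\G\in\mathcal F}\ \max_{F\subseteq E}\ \int_0^1B_t(s)\,ds=0 .
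\end{equation}

The \emph{fragmentation radius} $R_\eps=R_\eps(\G)$ is the least integer $R\ge0$ such that $V$ can be partitioned into sets, each contained in a ball of radius $R$, with at most $\eps N$ edges joining different sets. A family $\mathcal F$ is \emph{hyperfinite} if $\sup_{\G\in\mathcal F}R_\eps(\G)<\infty$ for every $\eps>0$. For bounded degrees this is the usual notion~\cite{Elek07}. Grids of fixed dimension and planar graphs of bounded degree are hyperfinite, while expanders are not.

\section{Analysis}\label{sect:analysis}
The following assumption is in force for the rest of the paper.
\begin{assumption}
All degrees of $\G$ are at most $d$, where $d\ge2$, and $0<\eps<1$.
\end{assumption}
In particular, a ball of radius $t$ has at most $d^{t+1}$ nodes.

\subsection{A sufficient number of rounds}
We use the identity of~\cite{GSV05}: if $\xx$ has finite second moment, $\mathbf w$ is an independent standard Gaussian vector and $\av_s=\sqrt s\,\xx+\mathbf w$, then
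\begin{equation}\label{eq:immse}
I(\xx;\av_s)=\frac12\int_0^s\E\big\|\xx-\E[\xx\mid\av_u]\big\|^2\,du .
\end{equation}

\begin{proposition}[Sufficient range]\label{prop:upper}
If $I(x_i,x_j;b_e)\le\kappa$ for every $e=(i,j)\in F$ and $t\ge2R_\eps$, then
$$\int_0^\infty B_t(s)\,ds\le2\kappa\eps .$$
\end{proposition}
\begin{proof}
Take a partition that attains $R_\eps$. Let $\bb'$ collect the measurements inside the parts and $\bb''$ the others. Let $H'(s)$ be the mean square error per agent of $\E[\xx\mid\av,\bb']$. By independence, the $i$th entry of this estimator uses only data from the part of $i$, which lies in $\ball(i,t)$. Hence $H_t\le H'$.

Apply~\eqref{eq:immse} conditionally on $\bb'$ and conditionally on $\bb$. By the chain rule,
$$\frac N2\int_0^s\big(H'(u)-H_\infty(u)\big)\,du=I(\xx;\av_s\mid\bb')-I(\xx;\av_s\mid\bb)\le I(\xx;\bb''\mid\bb').$$
The measurements are independent given $\xx$, so the last term is at most the sum of $I(x_i,x_j;b_e)$ over the entries of $\bb''$. This sum is at most $\kappa\eps N$. Now let $s\to\infty$.
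\end{proof}

\begin{remark}[On the hypothesis and the integral]\label{rem:kappa}
Suppose that the positions have variance at most $\nu^2$, and that the noise has variance at most $v$ and a density bounded by $g$. Comparing the differential entropies of $b_e$ and $n_e$ shows that one can take $\kappa=\frac12\log\big(2\pi e\,g^2(2\nu^2+v)\big)$.

Since $H_t$ and $H_\infty$ are nonincreasing in $s$, the proposition also gives $H_t(s+\delta)\le H_\infty(s)+2\kappa\eps/\delta$ for all $s\ge0$ and $\delta>0$.
\end{remark}

\subsection{Choice of the measured edges}
For the converse, we select small trees, called hubs, and join them by long paths, called bridges. Each bridge is free of outliers with a small probability of order $\theta$, and a typical hub has somewhat more than $1/\theta$ bridges. The clean bridges are then numerous enough to form cycles, which a centralized estimator can detect. No agent sees a cycle within its own range, and without cycles the clean bridges are too few to stand out.

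We first fix constants that depend only on $d$ and $\eps$. Let
$$\rho=1-\frac{\eps^2}{16d^2},\qquad \beta=\frac{\log(1/\rho)}{2\log d},$$
and let $T$ be an integer such that
\begin{equation}\label{eq:T}
\beta T\ge4,\qquad 3\cdot10^5\,T^{3/2}e^{-\beta T/6}\le\frac12 .
\end{equation}
Given the outlier probability $p$, set
\begin{equation}\label{eq:ell}
q=-\log(1-p),\qquad \ell=\lfloor T/q\rfloor,\qquad \tau=\frac1{10\,\ell}.
\end{equation}
A path of $m$ edges is clean with probability $e^{-qm}$, and $\ell\to\infty$ as $p\to0$.

\begin{proposition}[Hubs and bridges]\label{prop:graph}
There is $p_0=p_0(d,\eps)>0$ such that the following holds for $0<p\le p_0$. If $R_\eps\ge6\ell+3$, then there are $\theta\in[e^{-T},e^{-\beta T/2}]$ and a set $F\subseteq E$, made of node-disjoint trees (hubs) and of paths (bridges), with these properties.
\begin{enumerate}[(i)]
\item Each bridge joins two different hubs, and its interior nodes belong to no hub and to no other bridge. It has at most $\ell$ edges and is clean with probability at most $\theta$.
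\item Each hub has at most $\ell$ nodes and meets at most $408\,T/\theta$ bridges.
\item For every ball of $\G$ of radius at most $R_\eps/3$, the bridges meeting the ball form a forest on the set of hubs.
\item $\E\cyc(J)\ge\eps N/(d\ell^3)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $R=R_\eps-1$, so that $R\ge2\ell$. Choose an integer $r=r(d,\eps)$ such that
\begin{equation}\label{eq:r}
192\,T^2e^T\frac{\rho^{2r}}{(1-\rho)^2}\le\frac18 .
\end{equation}
Below, ``for small $p$'' always refers to a threshold that depends only on $d$ and $\eps$.

\smallskip\noindent\emph{Step 1: a locally expanding set.}
Start from $U=V$. As long as some nonempty $S\subseteq U$ lies in a ball of radius $R$ and has fewer than $\eps|S|/2$ edges to $U\setminus S$, remove $S$ from $U$. At the end, the removed sets and the singletons of $U$ form a partition that cuts at most $\eps N/2+d|U|/2$ edges. As $R<R_\eps$, this number exceeds $\eps N$. Thus $|U|\ge\eps N/d$.

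Let $L$ be the Laplacian of the induced graph $\G[U]$, and let $\mathbf f$ be supported on $U\cap\ball(u,R)$. Every level set $S=\{i:f_i^2>z\}$ with $z\ge0$ has at least $\eps|S|/2$ edges to $U\setminus S$. Integrating over $z$ and using the Cauchy--Schwarz inequality gives the Cheeger bound
$$\frac\eps2\|\mathbf f\|^2\le\sum_{(i,j)\in\G[U]}|f_i^2-f_j^2|\le\sqrt{2d}\,\|\mathbf f\|\,(\mathbf f^\top L\mathbf f)^{1/2}.$$
The matrix $P=I-L/(2d)$ is symmetric, stochastic and positive semidefinite. By the last inequality, its principal submatrix on $U\cap\ball(u,R)$ has norm at most $\rho$.

Give a walk $\gamma=(\gamma_0,\dots,\gamma_k)$ in $U$ the weight $P(\gamma)=\prod_l P_{\gamma_{l-1}\gamma_l}$. For every $k$ we obtain
\begin{equation}\label{eq:walk}
\sum\big\{P(\gamma):\ \gamma\text{ has length }k,\ \gamma_0=u,\ \gamma_k=v,\ \gamma\subseteq\ball(u,R)\big\}\le\rho^k .
\end{equation}
In particular, $(P^k)_{uv}\le\rho^k$ for $k\le R$.

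\smallskip\noindent\emph{Step 2: candidate bridges.}
The hub of $u\in U$ is a breadth-first spanning tree of the ball of radius $r$ around $u$ in $\G[U]$. For small $p$ it has at most $d^{r+1}\le\ell$ nodes.

The walks of length $\ell$ that start at a given node and end at distance less than $\beta\ell$ from it have total weight at most $d^{\beta\ell+1}\rho^\ell=d\rho^{\ell/2}$. For small $p$ this is at most $1/2$. So the walks of length $\ell$ whose ends are at distance at least $\beta\ell$ have total weight at least $|U|/2$.

For such a walk $\gamma$, and for small $p$, the hubs of its two ends are disjoint. Fix a shortest path between these hubs among those using only edges of $\gamma$, and call it the bridge of $\gamma$. Its interior avoids both hubs, and its length $m$ lies between $\beta\ell-2r$ and $\ell$. For small $p$ we get $m\ge2$ and $\beta T-1\le qm\le T$. Hence $\lfloor qm\rfloor$ is an integer in $[\beta T/2,T]$.

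Consequently there is an integer $j$ in this interval such that the set $\mathcal W$ of these walks with $\lfloor qm\rfloor=j$ has total weight at least $|U|/(2T)$. Set
$$\theta=e^{-j},\qquad K=\frac{24\,T}{\theta}\le24\,Te^T,\qquad\lambda=\ell^{-3}.$$
The bridge of a walk in $\mathcal W$ is clean with probability between $\theta/e$ and $\theta$.

\smallskip\noindent\emph{Step 3: random selection.}
Declare each node of $U$ a \emph{terminal} independently with probability $\lambda$. Then select each $\gamma\in\mathcal W$ whose two ends are terminals, independently, with probability $KP(\gamma)/\lambda$. This is at most $K\rho^\ell\ell^3\le1$ for small $p$. The selected walks are the edges of a multigraph on the terminals, and their expected number is
$$\mu=\lambda K\sum_{\gamma\in\mathcal W}P(\gamma)\ge\frac{\lambda K|U|}{2T}.$$
We discard a selected walk $\gamma$ in each of five cases.
\begin{enumerate}[(a)]
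\item \emph{A terminal other than its ends lies within distance $2r$ of $\gamma$.} Given that $\gamma$ is selected, this has probability at most $\lambda(\ell+1)d^{2r+1}$.

\item \emph{It meets a selected walk with which it shares no end.} The walks of length $\ell$ that visit a given node at a given time have total weight $1$. So the conditional probability is at most $\lambda K(\ell+1)^2$.

\item \emph{It lies on a cycle of the multigraph, possibly of length two, all of whose walks are contained in $\ball(\gamma_0,R)$.} A cycle of $k$ walks has $k$ terminals, so it is selected with probability $K^k$ times the product of their weights. Concatenating the walks gives a closed walk of length $k\ell$, which arises from at most $2^k$ choices of orientations. By~\eqref{eq:walk}, the expected number of such $\gamma$ is at most $|U|\sum_{k\ge2}(2K\rho^\ell)^k$. For small $p$ this is at most $16\,TK\ell^3\rho^{2\ell}\mu$.

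\item \emph{It shares exactly one end $u$ with a selected walk $\gamma'$, and meets $\gamma'$ outside the hub of $u$.} Such a pair is selected with probability $\lambda K^2P(\gamma)P(\gamma')$. Both walks need more than $r$ steps from $u$ to reach the meeting point. Allowing for four orientations, the expected number of such pairs is at most
$$4\lambda K^2\sum_{u\in U}\ \sum_{r<k,k'\le\ell}(P^{k+k'})_{uu}\le4\lambda K^2|U|\frac{\rho^{2r}}{(1-\rho)^2}\le\frac\mu8 ,$$
where we used $2\ell\le R$ and~\eqref{eq:r}.

\item \emph{One of its ends is joined by more than $16K$ selected walks to terminals that are not ends of $\gamma$.} At each end, the conditional expectation of the number of these walks is at most $2K$. By Markov's inequality, the conditional probability is at most $1/4$.
\end{enumerate}
Since $K$ and $r$ stay bounded as $\ell\to\infty$, cases (a)--(c) together discard at most $\mu/8$ walks in expectation for small $p$. The expected number of surviving walks is therefore at least $\mu/2\ge6\lambda|U|/\theta$, while the expected number of terminals is $\lambda|U|$. Fix an outcome in which
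\begin{equation}\label{eq:excess}
\frac\theta3\,\#\{\text{surviving walks}\}-\#\{\text{terminals}\}\ge\lambda|U| .
\end{equation}
Let $F$ consist of the bridges of the surviving walks and the hubs of their ends.

\smallskip\noindent\emph{Step 4: verification.}
By (a), the hubs are disjoint and no bridge meets a third hub. By (c), no two surviving walks have the same ends. Then (b) and (d) show that the interiors of the bridges are disjoint, which proves (i). By (e), a hub meets at most $16K+1\le408\,T/\theta$ bridges, which proves (ii).

If some bridges meet a ball of radius $t\le R_\eps/3$, any two nodes of their walks are at distance at most $2(t+\ell)\le R$. So (c) gives (iii).

Finally, extend each bridge inside its two hubs to a route between the two terminals. This adds at most $2r$ edges, so for small $p$ the route is clean with probability at least $e^{-2rq}\theta/e\ge\theta/3$. The union of the clean routes meets each hub in a subtree or not at all. Contracting these subtrees shows that $\cyc(J)$ is at least the number of clean routes minus the number of terminals. Now (iv) follows from~\eqref{eq:excess} and $|U|\ge\eps N/d$.
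\end{proof}

\begin{remark}[A consequence for graphs]
The set $F$ has $\cyc(F)\ge\eps N/(d\ell^3)$ and has no cycle inside any ball of radius $R_\eps/3$. Thus the members of any bounded-degree expander family, however weak its expansion, have subgraphs of girth $\Omega(\log N)$ with $\Omega(N)$ independent cycles.
\end{remark}

\subsection{Performance of local estimators}
The next bound does not depend on $\sigma$. However accurate the clean measurements are, an agent in a hub cannot reach their accuracy from nearby data.

\begin{proposition}[Local uncertainty]\label{prop:local}
Let $p$ and $F$ be as in Proposition~\ref{prop:graph}. Let the positions be i.i.d.\ centered Gaussian of variance $\nu^2\in[1/2,1]$, and let the noise be~\eqref{eq:noise}, with $\tau$ as in~\eqref{eq:ell}. Suppose that $i$ belongs to a hub and $t\le R_\eps/3$. Then every, possibly randomized, estimate $\hat x_i$ based on the $b_e$ with an end in $\ball(i,t)$ satisfies
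$$\Pr\big(|\hat x_i-x_i|\le\alpha\big)\le\sqrt{8e^T\alpha/\tau}\qquad\text{for all }\alpha>0 .$$
\end{proposition}
\begin{proof}
We may take $\sigma=0$, because a randomized estimator can add the noise $\sigma w_e$ by itself. Put $h=\theta^{2/3}\tau$. By~\eqref{eq:T} we have $\theta^{1/3}\le10^{-5}$, so $e^{-T}\tau\le h\le\tau/2$.

In each hub $u$, choose a reference node and call its position $y_u$. We give the estimator additional data $g_u$ for every hub: the differences of all positions in the hub, and the interval $[kh,(k+1)h)$, $k\in\mathbb Z$, that contains $y_u$. We also give it all measurements on the bridges that meet $\ball(i,t)$.

By (iii), these bridges form a forest on the hubs. Consider the component of the hub of $i$, rooted at that hub. The other components and the noise inside the hubs are independent of this component's positions and bridge noise, and can be ignored. For a hub $u$ of the component, let $O_u$ consist of the data $g_v$ and the bridge measurements in the subtree rooted at $u$. Let $\pi_u$ be the conditional density of $y_u$ given $O_u$. We claim that
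\begin{equation}\label{eq:claim}
\E\int\pi_u^2\le\frac4h .
\end{equation}
At the root, the Cauchy--Schwarz inequality then bounds the probability in the statement by $\E\,(2\alpha\int\pi_u^2)^{1/2}\le(8\alpha/h)^{1/2}$, as required. We prove~\eqref{eq:claim} by induction from the leaves.

\smallskip\noindent\emph{Step 1: reduction to one bridge.}
Given the differences in its hub, $y_u$ has a Gaussian density $\varphi$ of variance at least $1/(2\ell)$. Let $\varphi_u$ be its density given all of $g_u$. Summing over the intervals $C$ of length $h$,
$$\E[h\sup\varphi_u]=\E\sum_Ch\sup_C\varphi\le1+2h\sup\varphi\le2 .$$
Given $g_u$ and $y_u=y$, the rest of $O_u$ has a law $P_y$, which is a product over the children $v$ of $u$. The factor of $v$ is the joint law of $O_v$ and of the measurements on the bridge from $u$ to $v$. Let $\chi_v$ be the supremum of the $\chi^2$ divergence between this factor at $y$ and at $\tilde y$, over $g_u$ and $|y-\tilde y|\le h$.

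Set $\bar P=\int\varphi_u(\tilde y)P_{\tilde y}\,d\tilde y$. Bayes' rule and convexity give
\begin{equation}\label{eq:rec}
\E\int\pi_u^2=\E\int\varphi_u(y)^2\Big(\int\frac{P_y^2}{\bar P}\Big)dy\le\frac2h\prod_v(1+\chi_v).
\end{equation}
It suffices to show that~\eqref{eq:claim} for $v$ implies
\begin{equation}\label{eq:edge}
\chi_v\le500\sqrt T\,\theta^{4/3}.
\end{equation}
Indeed, (ii) and~\eqref{eq:T} then yield $\sum_v\chi_v\le1/2$, and the product in~\eqref{eq:rec} is at most $2$.

\smallskip\noindent\emph{Step 2: splitting the law of a bridge.}
The law of $O_v$ does not depend on $y$, so we condition on $O_v$ and average at the end. Now $y_v$ has density $\pi_v$, supported on an interval of length $h$.

Let the bridge have $m\le\ell$ edges. Call $\xi_1,\dots,\xi_{m-1}$ the positions of its interior nodes, and $S_k$ the signed sum of the noise on its first $k$ edges. After taking partial sums and subtracting known differences inside the two hubs, its measurements become
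$$z_k=y-\xi_k+S_k\quad(k<m),\qquad z_m=y-y_v+S_m .$$
Their law is $Q_y=\theta'Q^0_y+(1-\theta')Q^1_y$. Here $\theta'\le\theta$ is the probability that the bridge is clean, and $Q_y^0$ and $Q_y^1$ are the laws given that it is clean and that it is not. Bounding the denominator $Q_{\tilde y}$ below by $(1-\theta')Q^1_{\tilde y}$, we get
\begin{equation}\label{eq:split}
\chi^2(Q_y\|Q_{\tilde y})\le2\chi^2(Q^1_y\|Q^1_{\tilde y})+4\theta^2\int\frac{(Q^0_y)^2+(Q^0_{\tilde y})^2}{Q^1_{\tilde y}} .
\end{equation}

For the first term, condition on $y_v$ and on the nonempty set of outliers. Adding an amount to $y$ has the same effect on $\mathbf z$ as adding it to the first outlier and subtracting it from the $\xi_k$ that precede this outlier. By convexity and data processing,
\begin{equation}\label{eq:first}
\chi^2(Q^1_y\|Q^1_{\tilde y})\le\exp\Big(\frac{h^2}{\tau^2}+\frac{\ell h^2}{\nu^2}\Big)-1\le e^{2\theta^{4/3}}-1\le4\theta^{4/3}.
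\end{equation}

\smallskip\noindent\emph{Step 3: the clean part.}
Under $Q^0_y$ the $z_k$ are independent. For $k<m$ they are Gaussian with mean $y$ and variance $\nu^2$, and $z_m$ has density $\pi_v(y-z_m)$.

To bound $\int(Q_y^0)^2/Q^1_{\tilde y}$, convexity allows us to condition the denominator on $y_v$ and on the set of outliers, and to average afterwards. Suppose that there are $o\ge1$ outliers. In the denominator, $S_m=z_m-\tilde y+y_v$ is centered Gaussian of variance $o\tau^2$. On the support of the numerator we have $|S_m|\le2h\le\tau$. The density of $z_m$ in the denominator is therefore at least $1/(5\tau\sqrt o)$ there.

Fix such a $z_m$. By convexity again and the formula for Gaussian shifts, the integral over $z_1,\dots,z_{m-1}$ contributes a factor of at most
$$\E\Big[\exp\Big(\nu^{-2}\sum_{k<m}X_k^2\Big)\,\Big|\,S_m\Big]\le\max_{k<m}\E\big[e^{2\ell X_k^2}\,\big|\,S_m\big],\qquad X_k=y-\tilde y-S_k .$$
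Given $S_m$, each $X_k$ is Gaussian, with mean at most $3h$ in absolute value and variance at most $\ell\tau^2$. As $\tau=1/(10\ell)$, the factor is at most $2$.

Finally, $\E[\sqrt o\mid o\ge1]\le\sqrt{2p\ell}\le\sqrt{2T}$. Altogether,
$$\int\frac{(Q^0_y)^2}{Q^1_{\tilde y}}\le15\,\tau\sqrt T\int\pi_v^2 ,$$
and this includes the case $y=\tilde y$. Insert this bound and~\eqref{eq:first} into~\eqref{eq:split}, and average over $O_v$ using~\eqref{eq:claim}. The result is
$$\chi_v\le8\,\theta^{4/3}+480\sqrt T\,\theta^2\,\frac\tau h\le500\sqrt T\,\theta^{4/3},$$
which is~\eqref{eq:edge}.
\end{proof}

\subsection{Performance of the centralized estimator}
Around a clean cycle the measurements nearly sum to zero. Testing cycles one at a time would not do, because $\sigma$ must stay fixed while the cycles become arbitrarily long and numerous. We treat all of them at once.

\begin{proposition}[Trusted edges]\label{prop:global}
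Let $F$ be any set of edges, with noise~\eqref{eq:noise} and $\sigma,\tau\le1/2$. For every $\eta\in(0,1)$ there is a set $\hat J\subseteq F$, which can be computed from $\bb$ and depends only on $\nn$, such that
\begin{equation}\label{eq:trusted}
\E[n_e^2;\,e\in\hat J]\le\sigma^2+\sqrt\eta\qquad\text{for all }e\in F,
\end{equation}
and, for every integer $k\ge1$,
\begin{equation}\label{eq:rank}
\E\cyc(\hat J)\ge\E\cyc(J)-|F|\Big((1-\eta)^k+\frac{5k}{\log(1+\tau^2/\sigma^2)}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Let the columns of $Z$ be the signed indicator vectors of the fundamental cycles of a maximal forest of $F$. The vector of cycle sums $\boldsymbol\psi=Z^\top\bb=Z^\top\nn$ is observable and depends only on the noise. Define
$$\hat J=\big\{e\in F:\ \Pr(e\notin J\mid\boldsymbol\psi)\le\eta\big\}.$$
Then $\Pr(e\in\hat J\setminus J)\le\eta$. Since $\E n_e^4\le3(\sigma^2+\tau^2)^2\le1$, the Cauchy--Schwarz inequality gives~\eqref{eq:trusted}.

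To prove~\eqref{eq:rank}, rescale the noise so that outliers have variance $1$ and clean edges have variance $\zeta=\sigma^2/(\sigma^2+\tau^2)$. Given $J=A$, the vector $\boldsymbol\psi$ has a centered Gaussian density $f_A$ with covariance $C_A=Z^\top D_AZ$, where $D_A$ is diagonal with entries $\zeta$ on $A$ and $1$ elsewhere. The maximal minors of $Z$ are $\pm1$ on the complements of maximal forests and vanish otherwise. By the Cauchy--Binet formula, $\det C_A=\sum_S\zeta^{|A\setminus S|}$, where $S$ runs over the maximal forests of $F$. The least exponent is $\cyc(A)$, so
$$\zeta^{\cyc(A)}\le\det C_A\le2^{|F|}\zeta^{\cyc(A)} .$$
Write $\Delta(A,A')=\frac12\big(\cyc(A)+\cyc(A')\big)-\cyc(A\cap A')$. Since $C_A+C_{A'}\succeq C_{A\cap A'}$,
\begin{equation}\label{eq:affinity}
\int\sqrt{f_Af_{A'}}=\frac{(\det C_A\,\det C_{A'})^{1/4}}{\det\big((C_A+C_{A'})/2\big)^{1/2}}\le2^{|F|}\zeta^{\Delta(A,A')/2}.
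\end{equation}

Let $J_1,\dots,J_k$ be such that $J,J_1,\dots,J_k$ are i.i.d.\ given $\boldsymbol\psi$. Put $p_A=\Pr(J=A)$ and $f=\sum_Ap_Af_A$. As $f\ge(p_Af_A\,p_{A'}f_{A'})^{1/2}$,
$$\Pr(J=A,\ J_1=A')=\int\frac{p_Af_A\,p_{A'}f_{A'}}{f}\le\int\sqrt{f_Af_{A'}} .$$
Summing over the $4^{|F|}$ pairs and using~\eqref{eq:affinity}, we find $\E\,\zeta^{-\Delta(J,J_1)/2}\le8^{|F|}$. The sets $J$ and $J_1$ have the same law, so Jensen's inequality yields
$$\E\big[\cyc(J)-\cyc(J\cap J_1)\big]=\E\,\Delta(J,J_1)\le\frac{5|F|}{\log(1/\zeta)} .$$

The cycle space of $J^*=J\cap J_1\cap\dots\cap J_k$ is the intersection of those of the sets $J\cap J_l$. Codimension in the cycle space of $J$ is subadditive under intersection, so $\E\cyc(J^*)\ge\E\cyc(J)-5k|F|/\log(1/\zeta)$. Given $\boldsymbol\psi$, an edge outside $\hat J$ belongs to $J^*$ with probability at most $(1-\eta)^k$. Since $\cyc(\hat J)\ge\cyc(J^*)-|J^*\setminus\hat J|$, inequality~\eqref{eq:rank} follows.
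\end{proof}

\subsection{A necessary number of rounds}
We can now prove the converse to Proposition~\ref{prop:upper}.

\begin{theorem}[Necessary range]\label{thm:main}
For every $0<p\le p_0(d,\eps)$ there are positive constants $\sigma$, $\tau$, $c$ and $R_0$, depending only on $d$, $\eps$ and $p$, with the following property. Every graph $\G$ with degrees at most $d$ and $R_\eps(\G)\ge R_0$ has a set $F\subseteq E$ such that, for standard Gaussian positions and the noise~\eqref{eq:noise} on $F$,
$$B_t(s)\ge c\qquad\text{for all }t\le R_\eps(\G)/3\text{ and all }s\in[0,1].$$
\end{theorem}
\begin{proof}
Take $\ell$ and $\tau$ from~\eqref{eq:ell}. Define $c_0$, $\alpha$, $c$ and $M$ by
$$c_0=\frac{\eps}{2d^2\ell^3},\qquad\sqrt{8e^T\alpha/\tau}=\frac{c_0}2,\qquad c=\frac{\alpha^2c_0}4,\qquad M=\lceil2/c\rceil .$$
Choose $\eta$, then $k$, and then $\sigma\le1/2$, so that
\begin{equation}\label{eq:choice}
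Md^{M+1}(\sigma^2+\sqrt\eta)\le\frac c2,\qquad(1-\eta)^k+\frac{5k}{\log(1+\tau^2/\sigma^2)}\le2c_0 .
\end{equation}
Set $R_0=\max\{6\ell+3,\,3M\}$, and take $F$ from Proposition~\ref{prop:graph}.

Revealing all of $\av$ to every agent can only decrease $B_t(s)$. By Remark~\ref{rem:gauss}, we may therefore assume that there are no absolute measurements and that the positions are centered Gaussian of variance $\nu^2\in[1/2,1]$.

Take $\hat J$ from Proposition~\ref{prop:global}. By (iv), \eqref{eq:rank}, \eqref{eq:choice} and $|F|\le dN/2$, we have $\E\cyc(\hat J)\ge dc_0N$. Let $W$ be the set of nodes in the hubs. For $i\in W$, let $\mathcal E_i$ be the event that $i$ lies on a cycle of $\hat J$. Every cycle of $F$ meets $W$. Deleting the edges incident to the nodes $i$ for which $\mathcal E_i$ occurs thus turns $\hat J$ into a forest, and so
\begin{equation}\label{eq:many}
\sum_{i\in W}\Pr(\mathcal E_i)\ge c_0N .
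\end{equation}

The bridges used by a cycle of $F$ contain a cycle on the set of hubs. By (iii), every cycle of $F$ therefore has more than $M$ edges. On $\mathcal E_i$, choose a path $i=v_0,v_1,\dots,v_M$ in $\hat J$ by a fixed rule. For each $l$, the signed sum of the measurements from $v_0$ to $v_l$ equals $x_i-x_{v_l}$ plus noise. Let $\tilde x_i$ be the average of these $M$ sums. Then
$$\tilde x_i-x_i=-\frac1M\sum_{l=1}^Mx_{v_l}+\omega_i ,$$
where $|\omega_i|$ is at most the sum of $|n_e|$ along the path. The event $\mathcal E_i$, the path and $\omega_i$ depend only on $\nn$, so they are independent of the positions. At most $d^{M+1}$ edges can occur on the path. Hence~\eqref{eq:trusted} and~\eqref{eq:choice} give
\begin{equation}\label{eq:good}
\E\big[(\tilde x_i-x_i)^2;\mathcal E_i\big]\le\frac1M+Md^{M+1}(\sigma^2+\sqrt\eta)\le c .
\end{equation}

Let $\hat x_i$ be the optimal $t$-round estimate. By Proposition~\ref{prop:local},
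\begin{equation}\label{eq:bad}
\E\big[(\hat x_i-x_i)^2;\mathcal E_i\big]\ge\alpha^2\big(\Pr(\mathcal E_i)-c_0/2\big).
\end{equation}
A centralized estimator may output $\tilde x_i$ when $i\in W$ and $\mathcal E_i$ occurs, and $\hat x_i$ otherwise. By~\eqref{eq:many}--\eqref{eq:bad}, its gain over the $t$-round estimator shows that
$$NB_t(s)\ge\alpha^2\Big(c_0N-\frac{c_0N}2\Big)-cN=cN .\qedhere$$
\end{proof}

\begin{theorem}[Networks with limited benefit]\label{thm:char}
Let $\mathcal F$ be a family of graphs with degrees at most $d$, and let $0<\bar p<1$. The following are equivalent, where ``limited'' has the meaning of~\eqref{eq:limited}.
\begin{enumerate}[(1)]
\item The family $\mathcal F$ is hyperfinite.
\item The benefit is limited on $\mathcal F$ for every position law with finite variance and every noise law with finite variance and bounded density.
\item The benefit is limited on $\mathcal F$ for standard Gaussian positions and every noise~\eqref{eq:noise} with $p\le\bar p$.
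\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:upper} and Remark~\ref{rem:kappa} show that (1) implies (2), and (3) is a special case of (2). If (1) fails, then $R_\eps$ is unbounded on $\mathcal F$ for some $\eps\in(0,1)$. Apply Theorem~\ref{thm:main} with $p=\min\{\bar p,p_0\}$. For the resulting noise law, the supremum in~\eqref{eq:limited} is at least $c$ for every $t$, so (3) fails.
\end{proof}

\section{Comparison with~\cite{RFF13}}\label{sect:comparison}
The setting of~\cite{RFF13} is a connected graph with all edges measured, prior variance $\nu^2$, and i.i.d.\ centered noise of some variance $v$. With its largest admissible step size, the gradient algorithm there comes within a factor $1+\delta$ of the best linear error in about $\frac a2\log\frac{2a}\delta$ rounds or fewer, where $a=1+d\nu^2/v$. For Gaussian data the best linear estimator is optimal among all estimators. So for $p=0$ and Gaussian positions the benefit is limited on every bounded-degree family, in contrast with statement (3) above.

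The next result gives the worst-case number of rounds for general noise. Its lower bound satisfies all the hypotheses of~\cite{RFF13}.

\begin{corollary}[Logarithmic range]\label{cor:log}
\leavevmode
\begin{enumerate}[(a)]
\item If $I(x_i,x_j;b_e)\le\kappa$ for all $e=(i,j)\in F$ and $t\ge2\log N/\log(1+\eps/d)$, then $\int_0^\infty B_t(s)\,ds\le2\kappa\eps$.
\item For every sufficiently small $p>0$ there are $\sigma,\tau,c>0$ and arbitrarily large connected graphs with degrees at most $3$ such that, for $F=E$, standard Gaussian positions and the noise~\eqref{eq:noise},
$$H_t(0)\ge H_\infty(0)+c\ge(1+c)H_\infty(0)\qquad\text{for all }t\le c\log N .$$
\end{enumerate}
\end{corollary}
\begin{proof}
For (a) we use ball growing~\cite{Awe85}. In the graph that remains, grow a ball $S$ around any node until at most $\eps|S|$ edges leave it, remove $S$, and repeat. Each step of growth multiplies $|S|$ by at least $1+\eps/d$. Hence $R_\eps\le\log N/\log(1+\eps/d)$, and Proposition~\ref{prop:upper} applies.

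For (b), take $3$-regular expanders~\cite{HLW06}, in which every set $S$ of at most $N/2$ nodes has at least $\iota|S|$ outgoing edges, for a fixed $\iota\in(0,1)$. Let $\eps=\iota/3$. A partition that cuts at most $\eps N$ edges must have a part with more than $N/2$ nodes, so $R_\eps\ge\log_3(N/2)-1$.

Theorem~\ref{thm:main} gives a set $F$ with $B_{t_0}(0)\ge c$ for $t_0=\lfloor R_\eps/3\rfloor$. Restricting communication to $F$ can only increase $B_{t_0}(0)$, which then becomes a weighted average over the components of $(V,F)$. Some component therefore has $B_{t_0}(0)\ge c$. It has more than $t_0$ nodes and at most $N$. Since $B_t$ is nonincreasing in $t$ and $H_\infty\le1$, these components prove the claim after decreasing $c$.
\end{proof}

On the graphs in (b), the gradient algorithm still settles in a bounded time, and further rounds bring almost nothing to a linear estimator. Distant measurements remain useful for another purpose: they close long cycles, and so reveal which of the nearby measurements can be trusted.

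\section{Conclusion}\label{sect:conclusion}
For networks of bounded degree, the worst-case range of useful cooperation is governed by the fragmentation radius. The benefit is limited for all the measurement models considered here, in the integrated sense of~\eqref{eq:limited}, exactly on hyperfinite families. On every other family, arbitrarily rare outliers on a suitable set of links make it unlimited.

Several questions remain. Our constant $c$ and our ratio $\sigma/\tau$ are extremely small, and we have not determined the size of the gap for realistic noise. The lower bound selects the measured edges, so it does not characterize the families with limited benefit when every edge must be measured with the same noise law. The upper bound is integrated over $s$, and we do not know when it holds at each value of $s$. Finally, our centralized estimator uses exact posterior probabilities, and we do not know whether an efficient algorithm can collect the benefit of long-range cooperation.

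\end{document}
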